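# A Short Proof of the Generalized BIC for Models Factoring through Regular Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin showed that when a singular model factors through a regular one, its generalized Bayesian Information Criterion is determined by the real log canonical threshold of a fiber ideal. We prove this theorem directly from the definition of the threshold, using one Fourier identity and one pointwise inequality. The proof needs no monomial charts, state densities, asymptotic expansions or local thresholds.

## 1 Introduction

The Bayesian Information Criterion (BIC) of Schwarz [12] penalizes a regular $d$-dimensional model by $\frac d2\log N$, where $N$ is the sample size. For singular models, Watanabe [14, 15] found that the correct penalty is

$$\lambda\log N-(\theta-1)\log\log N,$$

where $\lambda$ and $\theta$ are the location and order of the first pole of a zeta function built from the Kullback-Leibler distance $K$. Suppose the model is obtained from a regular one by substituting a map $u(\omega)$ for its parameter. Lin [8, Theorem 3.2] proved that $(2\lambda,\theta)$ is then the real log canonical threshold (RLCT) of the *fiber ideal*

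$$I=\langle u(\omega)-\hat u\rangle,$$

where $\hat u$ is the maximum likelihood estimate in the regular model.

Lin's argument compares $K(u(\omega))$ with $|u(\omega)-\hat u|^2$ near each point of the fiber. It then relies on three results: comparable functions have equal thresholds [15, Remark 7.2], the global threshold is the least of the local ones [9, Proposition 2.5], and Laplace integrals have asymptotic expansions governed by their zeta functions [1], [9, Theorem 2.10]. Most of the work lies in the last of these. One resolves the singularities of $K(u(\omega))$, expands the state density by Mellin inversion, and takes the Laplace transform of the expansion. Alternatively, one computes the leading term in the charts of a resolution, as Larsson has recently done [7, §3].

In this paper we keep Lin's quadratic comparison and use none of these three results. We write the Laplace integral as the integral of a translate of $w(x)=e^{\lambda x-e^x}$ against a positive measure. For an explicit function $h$ containing only low frequencies, we have

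$$c\,(h^2-\beta h)\le w\le C\,h .$$

The leading terms of the integrals of $h$ and $h^2$ can be read off from the pole, and this gives both bounds at once.

The statement of Lin's theorem presupposes that the RLCT of $I$ exists. For analytic data, the required meromorphic continuation is a classical consequence of resolution of singularities [2], which we do not reprove. Our proof applies whenever the RLCT exists and uses nothing about it beyond its definition. In particular, $u$, $K$ and the prior need not be analytic.

The method comes from Tauberian theory. The Fourier identity is that of the Wiener-Ikehara theorem [6, Chapter III], which Delange [4] extended to poles of higher order; see [10, §§5–6] for a full proof. Majorants and minorants with bounded frequencies go back to Beurling and Selberg, and were used in this setting by Graham and Vaaler [5]. For simple poles, two-sided bounds from a short segment of the boundary line appear in Debruyne and Vindas [3] and in Tranoy and Vindas [13]. For higher orders, Révész and de Roton give upper bounds [11, Theorem 4.1]. Making a minorant from a nonnegative kernel and a factor that changes sign is also a familiar device. Our contribution is a short arrangement of these ideas that treats the Laplace integral directly, for poles of every order.

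Section 2 bounds Laplace integrals, Section 3 deduces Lin's theorem, and Section 4 applies it to exponential families. The remarks are not needed for the proof.

## 2 Bounds for Laplace Integrals

Let $\nu$ be a finite positive measure on a space $\Omega$, and let $f$ be measurable with $0<f\le1$ almost everywhere. Put

$$F(N)=\int_\Omega e^{-Nf}\,d\nu,\qquad \zeta(z)=\int_\Omega f^{-z}\,d\nu .$$

The second integral is holomorphic for $\operatorname{Re}z<0$. We say that $f$ has *threshold* $(\lambda,\theta)$, where $\lambda>0$, if $\zeta$ continues holomorphically to $\operatorname{Re}z<\lambda$ and meromorphically to a neighborhood of $\lambda$, with a pole of order $\theta\geq1$ at $\lambda$. We assume this throughout the section. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

First, the integral defining $\zeta$ converges for all $\operatorname{Re}z<\lambda$, by an argument of Landau. The Taylor series of $\zeta$ at $-1$ converges for $|z+1|<\lambda+1$. Hence, for $-1\le\sigma<\lambda$, monotone convergence gives

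$$\int_\Omega f^{-\sigma}d\nu=\sum_{n\ge0}\frac{(\sigma+1)^n}{n!}\int_\Omega(-\log f)^nf\,d\nu=\sum_{n\ge0}\frac{(\sigma+1)^n}{n!}\,\zeta^{(n)}(-1)<\infty .$$

By the identity theorem, the integral equals $\zeta$ on the whole half-plane.

Next, we separate the principal part at $\lambda$. Since $\int_0^\infty y^{j-1}e^{-sy}dy=(j-1)!\,s^{-j}$, we can write

$$\zeta(\lambda-s)=\int_0^\infty P(y)e^{-sy}\,dy+H(s),\qquad \operatorname{Re}s>0, \tag{1}$$

where $P$ is a polynomial of degree $\theta-1$, and $H$ is holomorphic for $\operatorname{Re}s>0$ and near $0$. The leading coefficient $a$ of $P$ is positive, because $\zeta(\lambda-s)>0$ for real $s>0$. Fix $\delta>0$ such that $H$ is holomorphic at every point of the segment $[-i\delta,i\delta]$.

Call a function $k:\mathbb R\to[0,\infty)$ *admissible* if $\int_{\mathbb R}(1+|x|)^{\theta-1}k(x)\,dx<\infty$ and

$$k(x)=\int_{-\delta}^{\delta}\kappa(\xi)e^{ix\xi}\,d\xi$$

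for some integrable function $\kappa$.

**Lemma 2.1.** *If $k$ is admissible, then*

$$\lim_{t\to\infty}\ t^{1-\theta}\int_\Omega k(t+\log f)\,f^{-\lambda}\,d\nu=a\int_{\mathbb R}k(x)\,dx .$$

*Proof.* Let $\varepsilon>0$. Put $s=\varepsilon+i\xi$ in (1), multiply by $\kappa(\xi)e^{it\xi}$, and integrate over $\xi$. By Fubini's theorem,

$$\int_\Omega k(t+\log f)f^{\varepsilon-\lambda}d\nu=\int_0^\infty k(t-y)P(y)e^{-\varepsilon y}dy+\int_{-\delta}^{\delta}\kappa(\xi)H(\varepsilon+i\xi)e^{it\xi}d\xi .$$

Let $\varepsilon\downarrow0$, using monotone convergence on the left and dominated convergence on the right:

$$\int_\Omega k(t+\log f)f^{-\lambda}d\nu=\int_{-\infty}^t k(x)P(t-x)\,dx+\int_{-\delta}^{\delta}\kappa(\xi)H(i\xi)e^{it\xi}d\xi .$$

As $t\to\infty$, the last integral tends to $0$ by the Riemann-Lebesgue lemma. The quantity $t^{1-\theta}P(t-x)$ tends to $a$ and is $O((1+|x|)^{\theta-1})$ uniformly for $t\ge1$. Dominated convergence completes the proof. □

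**Theorem 2.2.** *If $f$ has threshold $(\lambda,\theta)$, then $F(N)\asymp N^{-\lambda}(\log N)^{\theta-1}$ for all large real $N$.*

*Proof.* With $t=\log N$ and $w(x)=e^{\lambda x-e^x}$, we have

$$N^\lambda F(N)=\int_\Omega w(t+\log f)\,f^{-\lambda}\,d\nu . \tag{2}$$

Two integrations by parts give

$$b(x):=\frac14\int_{-1}^1(1-|\xi|)^2e^{ix\xi}\,d\xi=\frac{x-\sin x}{x^3},\qquad b(0)=\frac16 .$$

Thus $b$ is continuous and positive, and $b(x)\asymp(1+x^2)^{-1}$. Put $h(x)=b\big(\tfrac{\delta x}{2\theta}\big)^\theta$, so that $h(x)\asymp(1+x^2)^{-\theta}$. Frequencies add under multiplication, so $h$ and $h^2$ are both admissible.

Choose $\beta>0$ so small that $\int(h^2-\beta h)\,dx>0$. There are constants $c,C>0$ such that

$$c\,(h^2-\beta h)\le w\le C\,h\qquad\text{on }\mathbb R. \tag{3}$$

The right inequality holds because $w$ decays at least exponentially in both directions. The left one holds because $w$ is continuous and positive, while $h^2-\beta h$ is negative outside the compact set $\{h\ge\beta\}$.

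Insert (3) into (2) and apply Lemma 2.1 to $h$ and $h^2$. As $N\to\infty$, we get

$$ac\int(h^2-\beta h)\,dx+o(1)\ \le\ \frac{N^\lambda F(N)}{(\log N)^{\theta-1}}\ \le\ aC\int h\,dx+o(1),$$

and both constants are positive. □

**Remark 2.3.** If $\zeta$ is also holomorphic at all other points of the line $\operatorname{Re}z=\lambda$, then

$$F(N)\sim a\,\Gamma(\lambda)N^{-\lambda}(\log N)^{\theta-1}.$$

Indeed, Lemma 2.1 now holds for every $\delta$. Keep $h$ fixed and let $\varepsilon>0$. The function $w$ lies in the Schwartz space, where functions with compactly supported Fourier transform are dense. So there is a real such function $k_0$ with $|w-k_0|\le\varepsilon h$. Then $k=k_0+\varepsilon h$ satisfies $k-2\varepsilon h\le w\le k$ and is admissible for large $\delta$. Use these bounds in place of (3), let $\varepsilon\to0$, and note that $\int w\,dx=\Gamma(\lambda)$.

## 3 Models Factoring through Regular Models

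We recall the setting of [8]. Let $\mathcal M_1$ be a model with densities $p(x|v)$, $v\in U\subset\mathbb R^m$. It is *regular* if it is identifiable and has positive definite Fisher information. A model $\mathcal M_2$ with parameter space $\Omega\subset\mathbb R^d$ *factors through* $\mathcal M_1$ via $u:\Omega\to U$ if its densities are $p(x|u(\omega))$. Let $d\nu=\varphi(\omega)d\omega$ be a prior on $\Omega$.

Let $\hat u$ be the maximum likelihood estimate in $\mathcal M_1$. If the fiber $u^{-1}(\hat u)$ is nonempty, the two models have the same maximum likelihood $L_0$, attained at the distribution $p(x|\hat u)$. The integral to be estimated is

$$Z(N)=L_0\int_\Omega e^{-NK(u(\omega))}\,d\nu,\qquad K(v)=\int p(x|\hat u)\log\frac{p(x|\hat u)}{p(x|v)}\,dx .$$

As in [8], the function $K$ is held fixed while $N\to\infty$.

In [8] the functions $u$, $K$ and $\varphi$ are analytic. We need only that $u$ and $K:U\to[0,\infty]$ are continuous and have the following two properties. The first is Taylor's formula

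$$K(v)=\tfrac12(v-\hat u)^TJ(v-\hat u)+o(|v-\hat u|^2), \tag{4}$$

where $J$ is the Fisher information at $\hat u$. The vanishing of $\nabla K(\hat u)$ is assumed in [8, Proposition 3.1], and is automatic when $\hat u$ is interior to $U$. The second property is

$$\inf\{K(u(\omega)):|u(\omega)-\hat u|\ge r\}>0\qquad\text{for every } r>0. \tag{5}$$

Identifiability gives $K(v)>0$ for $v\ne\hat u$, so (5) holds whenever $\Omega$ is compact. Compactness is implicit in [8], being a hypothesis of the results quoted there from [9]. Remark 3.4 shows that some such condition is necessary.

**Proposition 3.1.** *Put $f=\min(|u-\hat u|^2,1)$ and $g=\min(K\circ u,1)$. If (4) and (5) hold with $J$ positive definite, then $cf\le g\le Cf$ on $\Omega$ for some constants $c,C>0$.*

*Proof.* By (4), there is an $r\in(0,1)$ such that, for $|v-\hat u|<r$, the value $K(v)$ is at most $1$ and lies between two fixed positive multiples of $|v-\hat u|^2$. This proves the claim where $|u-\hat u|<r$. Elsewhere, by (5), both $f$ and $g$ lie between a positive constant and $1$. □

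By definition, $\mathrm{RLCT}_\Omega(I;\varphi)$ for $I=\langle u(\omega)-\hat u\rangle$ is the pair formed by the smallest pole of the continuation of

$$\zeta_I(z)=\int_\Omega|u(\omega)-\hat u|^{-z}\,d\nu$$

and the order of that pole. It is understood that the fiber has prior measure zero and that the poles are positive real numbers. (When $\Omega$ is compact and semianalytic and $u,\varphi$ are analytic, $\zeta_I$ continues meromorphically to $\mathbb C$ with positive rational poles [2], [9, Corollary 2.6].)

**Theorem 3.2** (Lin [8, Theorem 3.2])**.** *Let $\mathcal M_2$ factor through the regular model $\mathcal M_1$ via $u:\Omega\to U$, where $\Omega$ is compact or, more generally, (5) holds. Suppose that $u^{-1}(\hat u)$ is nonempty, and let*

$$(2\lambda,\theta)=\mathrm{RLCT}_\Omega(\langle u(\omega)-\hat u\rangle;\varphi).$$

*Then, as $N\to\infty$,*

$$-\log Z(N)=-\log L_0+\lambda\log N-(\theta-1)\log\log N+O(1).$$

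*Proof.* Take $f$ and $g$ as in Proposition 3.1. The integrands of $\zeta(z)=\int f^{-z}d\nu$ and $\zeta_I(2z)$ differ only where $|u-\hat u|>1$. That region contributes no positive poles, since both integrals over it are holomorphic for $\operatorname{Re}z>0$ and to the right of any point where they converge. Hence $f$ has threshold $(\lambda,\theta)$.

Since $e^{-Ng}-e^{-N}\le e^{-NK\circ u}\le e^{-Ng}$, Proposition 3.1 gives

$$F(CN)-\nu(\Omega)e^{-N}\ \le\ Z(N)/L_0\ \le\ F(cN).$$

By Theorem 2.2, both ends are $\asymp N^{-\lambda}(\log N)^{\theta-1}$. Now take logarithms. □

**Remark 3.3.** For analytic data on a compact semianalytic $\Omega$, the $O(1)$ term converges. Change coordinates linearly in $U$ so that $J$ is twice the identity. The new zeta function again has only real poles, and it gives the same pair $(\lambda,\theta)$ because Theorem 3.2 holds in both coordinate systems. For $0<\varepsilon<1$, formula (4) gives $(1-\varepsilon)f\le K\circ u\le(1+\varepsilon)f$ wherever $f$ is small enough. Elsewhere $f$ and $K\circ u$ are bounded away from zero. So, up to exponentially small errors, $Z(N)/L_0$ lies between $F((1+\varepsilon)N)$ and $F((1-\varepsilon)N)$. Applying Remark 2.3 and letting $\varepsilon\to0$, we obtain

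$$Z(N)\sim L_0\,a\,\Gamma(\lambda)\,N^{-\lambda}(\log N)^{\theta-1},$$

where $a$ is computed in the new coordinates.

**Remark 3.4.** Neither (4) nor (5) can be omitted. For the Bernoulli model with uniform prior and $\hat u=0$, the function $K(v)=-\log(1-v)$ violates (4). Here $Z(N)/L_0=1/(N+1)$, although the ideal $\langle v\rangle$ gives $\lambda=1/2$.

For (5), note that $\gamma(s)=(s,s^3)/(1+s^4)$ is an injective immersion of $\mathbb R$ in the plane. So the Gaussian model $\mathcal N(\gamma(\sinh v),\mathrm{Id})$, $v\in\mathbb R$, is regular. Take $u$ to be the identity, $\hat u=0$ and $\varphi\propto(\cosh v)^{-1/2}$. Again the fiber ideal gives $\lambda=1/2$. However, $K=\frac12|\gamma(\sinh v)|^2\le\frac1{2N}$ on the set $\{\sinh v\ge\sqrt N\}$, whose prior mass is $\asymp N^{-1/4}$. Thus $Z(N)/L_0$ is at least a constant times $N^{-1/4}$.

## 4 Exponential Families

Let $\mathcal M_1$ be a minimal exponential family with open natural parameter space and log-partition function $A(\eta)$. If the maximum likelihood estimate $\hat\eta$ exists, the likelihood at $\eta$ is $L_0e^{-NK(\eta)}$, where

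$$K(\eta)=A(\eta)-A(\hat\eta)-(\eta-\hat\eta)^T\nabla A(\hat\eta).$$

So $Z(N)$ is exactly the marginal likelihood, as observed in [8, §4].

The function $K$ is convex and vanishes only at $\hat\eta$. Outside a small ball about $\hat\eta$, it is therefore at least its positive minimum on the boundary sphere. This proves (5) for every $\Omega$ and $u$, and the same follows in any other smooth coordinates on $\mathcal M_1$. Hence Theorem 3.2 holds here without compactness, whenever the RLCT exists.

### 4.1 Discrete Models

If the relative frequencies $q_1,\dots,q_k$ are positive, then $K(p)=\sum_i q_i\log(q_i/p_i)$ is convex on the closed probability simplex and has positive definite Hessian at $q$. So (4) and (5) hold, and the penalty for a model $p(\omega)$ is given by the RLCT of $\langle p(\omega)-q\rangle$, in agreement with [9, Theorem 1.2].

### 4.2 Multivariate Gaussian Models

The mean and covariance matrix are smooth coordinates on the Gaussian family. Suppose the sample mean $\hat\mu$ and the positive definite sample covariance $\hat\Sigma$ are attained at a point of the model $\mathcal N(\mu(\omega),\Sigma(\omega))$. Then the penalty is given by the RLCT of

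$$\langle\mu(\omega)-\hat\mu,\ \Sigma(\omega)-\hat\Sigma\rangle,$$

which recovers [8, §4.2].
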